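\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{\Large\bf Multi-level reflecting Brownian motion for parallel queues:\\
two levels always determine the process,\\ three levels need not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel queues whose speeds depend on the whole queue length vector are approximated in heavy traffic by a reflecting diffusion on the orthant, with normal reflection, bounded drift and a nondegenerate diagonal covariance. We study the case that this covariance takes finitely many values, on Borel sets called levels. With two levels, we prove that the diffusion is unique in law, in every dimension and for levels of arbitrary shape. Without reflection, the same holds for any two positive definite covariance matrices. When the ratio of drift to variance of each queue depends only on its own length, we give the stability condition and express the stationary density as a geometrically convergent series. If the coefficients are also continuous almost everywhere, the diffusion is an almost surely continuous function of the uncoupled queues. This gives a heavy traffic limit without renewal assumptions. With three levels these conclusions fail. For three $M/M/1$ queues with speed vectors $(24,1,1)$, $(1,24,1)$ and $(1,1,24)$, we construct levels with Lebesgue null boundaries such that the limiting equation has more than one solution and more than one stationary distribution, and the queues have no heavy traffic limit.
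\end{abstract}

\noindent{\bf Keywords:} reflecting Brownian motion, multi level, discontinuous diffusion coefficients, weak uniqueness, stationary distribution, heavy traffic, homogenization.

\section{Introduction}\label{sec:intro}

We study a semi-martingale reflecting Brownian motion, SRBM for short, on the $d$-dimensional orthant, whose coordinates have variances that switch among $k$ vectors according to the current state. The set on which one of these vectors is in force is called a level. This process describes $d$ parallel queues with $k$ operating modes, where a controller selects the mode by looking at all the queue lengths. We ask whether the switching rule determines the process.

For $d=1$ the answer is yes. Motivated by energy saving for servers \cite{Miy-two}, Miyazawa \cite{Miy} studied the $k$-level SRBM on the half line, proved its weak uniqueness and computed its stationary distribution. He left the convergence of the queue length process open, and remarked that a proof through the functional central limit theorem may be unavailable \cite[Section 5.1]{Miy}. Atar and Miyazawa \cite{AM} then proved such convergence by a martingale method, for a single queue driven by time-changed renewal processes. Stationary distributions of single queues are treated in \cite{KMS}. For several queues, Miyazawa \cite{Miy-net} allows routing between them, and obtains a unique limit under Lipschitz type conditions, which exclude jumps of the speeds.

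For discontinuous coefficients in higher dimensions, weak uniqueness is the central issue (see \cite{KL}). Without reflection, it holds for $d\le2$ and for nearly constant coefficients \cite{SV}. It also holds under conditions on the geometry of the discontinuities, such as polyhedral levels \cite{BP}, coefficients which are irregular in one variable only \cite{KK}, and the cases in \cite{Kry04}. For general measurable coefficients it fails when $d\ge3$, as shown by Nadirashvili \cite{Nad} and Safonov \cite{Saf}. A switching set produced by an optimization need not come with any known regularity, so it is useful to have a condition on the modes instead of on the levels.

We show that the dividing line is between two and three levels. The reflection is normal, the covariance is diagonal and nondegenerate, and the drift is bounded. Theorem \ref{thr:unique} proves weak uniqueness for $k=2$, for all Borel levels and all $d$. It also covers non-diagonal covariances when there is no reflection. The next two theorems assume $k=2$ and that the ratio of drift to variance of each queue depends only on its own length. Theorem \ref{thr:stationary} gives the stability condition and the stationary density. For almost everywhere continuous coefficients, Theorem \ref{thr:map} represents the process as an almost surely continuous function of independent one-dimensional SRBMs, so the functional central limit theorem does apply to this model. Theorem \ref{thr:three} shows that, for $k=d=3$, uniqueness of the process, uniqueness of the stationary distribution and existence of a heavy traffic limit can all fail. Corollary \ref{cor:rank} then identifies the linear spaces of speed vectors for which every switching rule is well posed. To our knowledge, this dichotomy is new even without reflection.

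Three older ideas are used. The $L^2$ comparison of two elliptic operators is classical (see Cordes \cite{Cor} and Brezis and Evans \cite{BE}). For $d\ge3$ it is not enough by itself, because Krylov's estimate only controls functions in $L^d$. We use positivity to show that every solution with a square integrable initial density has a square integrable occupation density. Next, time changes with several clocks are due to Kurtz \cite{Kur}. We combine them with the observation, familiar from one-dimensional equations \cite{LG}, that ordered solutions with the same law coincide. Finally, the idea of obtaining non-uniqueness from infinitely repeated homogenization is taken from \cite{Nad,Saf}. What we add is an explicit scheme with three values, which uses nothing but the weight $1/\sigma^2$ in the one-dimensional stationary density of \cite{Miy}.

Section \ref{sec:problem} introduces the model and five preliminary lemmas, whose proofs are deferred to Section \ref{sec:prelim}. The theorems are stated and proved in Section \ref{sec:main}, first for two levels and then for three. Section \ref{sec:conclude} discusses what remains open, and the appendix records the classical results that we use.

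\section{Problem and preliminary lemmas}\label{sec:problem}

Let $S=\R_+^d$. For functions $c,b:S\to\R^d$, called the speed and the drift, consider the stochastic integral equation, SIE for short,
\begin{equation}\label{eq:SIE}
Z_i(t)=Z_i(0)+\int_0^t\sqrt{c_i(Z(u))}\,dW_i(u)+\int_0^tb_i(Z(u))\,du+Y_i(t)\ge0,\qquad 1\le i\le d.
\end{equation}
Here $W$ is a standard $d$-dimensional Brownian motion. The regulator $Y_i$ is continuous and nondecreasing, starts at $0$, and increases only when $Z_i=0$. A solution always means a weak solution. A \emph{stationary distribution} is the law of $Z(0)$ for a solution $Z$ which is a stationary process. Null sets in $S$ are Lebesgue null sets. The following condition is assumed throughout.

\begin{condition}\label{cond:bound}
The functions $c$ and $b$ are Borel, and $K^{-1}\le c_i\le K$ and $|b_i|\le K$ for all $i$ and some constant $K$.
\end{condition}

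\begin{definition}
If $c$ takes $k$ values, a solution of \eqref{eq:SIE} is called a $k$-level SRBM. The $k$ sets on which $c$ is constant are its levels.
\end{definition}

Our positive results hold under the next condition.

\begin{condition}\label{cond:two}
There are $a\in(0,\infty)^d$, $e\in\R^d$ and a Borel function $s:S\to[-1,1]$ such that
\[
c(x)=a+s(x)e,\qquad \kappa\equiv\max_i|e_i|/a_i<1.
\]
\end{condition}

Every $2$-level SRBM satisfies it. If the two speed vectors are $c'$ and $c''$, take $a=(c'+c'')/2$, $e=(c'-c'')/2$ and $s=\pm1$. Some results also need the following.

\begin{condition}\label{cond:drift}
There are bounded Borel functions $\beta_i$ on $\R_+$ such that $b_i(x)=c_i(x)\beta_i(x_i)$.
\end{condition}

This says that the queues affect each other only through the speeds of their clocks. For $d=1$, both conditions are automatically satisfied.

For integers $n>2K^2$, the \emph{$n$-th $M/M/1$ system} for $(c,b)$ is the Markov chain $Z^n$ on $n^{-1}\mathbb{Z}_+^d$ whose $i$-th coordinate jumps by $+1/n$ and $-1/n$ at the respective rates
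\begin{equation}\label{eq:rates}
\tfrac12n^2c_i(x),\qquad \big(\tfrac12n^2c_i(x)-nb_i(x)\big)1(x_i>0).
\end{equation}
It is the diffusion scaled queue length vector of $d$ parallel queues in heavy traffic.

We call $Z$ a \emph{controlled SRBM} if it satisfies \eqref{eq:SIE} with $c(Z(u))$ and $b(Z(u))$ replaced by progressively measurable processes $\gamma(u)$ and $\alpha(u)$ that obey the bounds of Condition \ref{cond:bound}.

\begin{lemma}\label{lem:null}
For every null set $N$, a controlled SRBM almost surely spends zero time in $N$.
\end{lemma}

\begin{lemma}\label{lem:exist}
The SIE \eqref{eq:SIE} has a solution for every initial law. Let $b=0$, $\lambda>0$, and let $f$ be bounded and continuous. Then there is a bounded continuous function $U$ such that, for every initial law $\nu$, at least one solution satisfies
\begin{equation}\label{eq:U}
\E\int_0^\infty e^{-\lambda t}f(Z(t))\,dt=\int U\,d\nu.
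\end{equation}
\end{lemma}

\begin{lemma}\label{lem:limit}
Let $Z^n$ be controlled SRBMs with coefficients $(\gamma^n,\alpha^n)$ and a common $K$, or the $n$-th $M/M/1$ systems with $(\gamma^n,\alpha^n)=(c,b)(Z^n)$. Assume that the initial laws are tight.

(i) The sequence $(Z^n,\int_0^\cdot\gamma^ndu,\int_0^\cdot\alpha^ndu)$ is tight. Every limit has the form $(Z,\int_0^\cdot\gamma\,du,\int_0^\cdot\alpha\,du)$, where $Z$ is a controlled SRBM with coefficients $(\gamma,\alpha)$.

(ii) Suppose that $(\gamma^n,\alpha^n)(u)=\Phi^n(Z^n(u),Z^n(u_n))$ for deterministic times $u_n\to u$. Suppose also that, for almost every $x$, $\Phi^n(x_n,x_n')\to(c,b)(x)$ whenever $x_n,x_n'\to x$. Then $(\gamma,\alpha)=(c,b)(Z)$, so $Z$ solves \eqref{eq:SIE}.
\end{lemma}

For a $1$-periodic step function $g:\R\to(0,\infty)^d$ and a direction $i$, define the vector
\begin{equation}\label{eq:mean}
\Lambda_i(g)=\int_0^1\frac{g(y)}{g_i(y)}\,dy\bigg/\int_0^1\frac{1}{g_i(y)}\,dy.
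\end{equation}
It is a convex combination of the values of $g$. If $g$ takes the values $w^1,\dots,w^r$ on fractions $\theta_1,\dots,\theta_r$ of its period, we write it as $\Lambda_i(\theta_1,w^1;\dots;\theta_r,w^r)$. A \emph{box} is a product of bounded intervals $[\,\cdot\,,\cdot\,)$, and step functions are taken to be right-continuous.

\begin{lemma}\label{lem:layer}
Let $c$ be continuous almost everywhere. Suppose that $c=\Lambda_{i_l}(g^l)$ on $B_l$, for finitely many disjoint boxes $B_l$ in the interior of $S$. Put $c^\varepsilon(x)=g^l(x_{i_l}/\varepsilon)$ on $B_l$, and $c^\varepsilon=c$ elsewhere. Then every weak limit, as $\varepsilon\downarrow0$, of solutions for $(c^\varepsilon,-c^\varepsilon)$ is a solution for $(c,-c)$.
\end{lemma}

\begin{lemma}\label{lem:tight}
Let $b=-c$. Then the $n$-th $M/M/1$ system is positive recurrent. Under its stationary distribution, and under every stationary distribution of \eqref{eq:SIE}, each coordinate has mean at most $K^2$.
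\end{lemma}

\section{Two and three levels}\label{sec:main}

\subsection{Uniqueness and stationary distribution for $k=2$}

\begin{theorem}[The case for $k=2$]\label{thr:unique}
(i) Under Condition \ref{cond:two}, the SIE \eqref{eq:SIE} has a solution which is unique in law for every initial law, and this solution is a Markov process.

(ii) Let $A_1(x)$ and $A_2(x)$ be bounded, continuous and uniformly positive definite symmetric matrices on $\R^d$. Let $\theta:\R^d\to[0,1]$ be Borel, and let $b$ be bounded and Borel. Then the equation
\[
dX=\big(\theta A_1+(1-\theta)A_2\big)^{1/2}(X)\,dW+b(X)\,dt
\]
on $\R^d$ has a solution which is unique in law for every initial law.
\end{theorem}

To describe the stationary distribution, assume Conditions \ref{cond:two} and \ref{cond:drift}. Let $\xi_1,\dots,\xi_d$ be independent reflecting diffusions on $\R_+$, where $\xi_i$ has generator and symmetrizing measure
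\[
G_i=\tfrac12\partial_i^2+\beta_i(x_i)\partial_i,\qquad m_i(dx_i)=\exp\Big(\int_0^{x_i}2\beta_i(y)\,dy\Big)dx_i.
\]
Let $m$ be the product of the $m_i$, normalized to be a probability if it is finite. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(m)$. On this space the $G_i$ are nonpositive self-adjoint operators acting on different variables, so they have a joint spectral calculus. Define
\begin{equation}\label{eq:ops}
G=\sum_ia_iG_i,\qquad H=\sum_ie_iG_i,\qquad R_\lambda=(\lambda-G)^{-1},\qquad T_\lambda=HR_\lambda\qquad(\lambda>0).
\end{equation}
At a point $z\in\R_+^d$ of the joint spectrum of $(-G_1,\dots,-G_d)$, the operator $T_\lambda$ is multiplication by $-(e\cdot z)/(\lambda+a\cdot z)$. Hence $T_\lambda$ is self-adjoint and
\begin{equation}\label{eq:contract}
\|T_\lambda\|\le\kappa<1.
\end{equation}
As $\lambda\downarrow0$, it converges strongly to the operator $T$ whose multiplier is $-(e\cdot z)/(a\cdot z)$ for $z\ne0$ and $0$ for $z=0$. We write $Ts$ for the operator $f\mapsto T(sf)$.

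\begin{theorem}\label{thr:stationary}
Under Conditions \ref{cond:two} and \ref{cond:drift}, the SIE \eqref{eq:SIE} has a stationary distribution if and only if every $m_i$ is finite. In this case it is unique, and its density with respect to $m$ is
\begin{equation}\label{eq:h}
h=\sum_{j=0}^\infty(Ts)^j1.
\end{equation}
The $j$-th term has norm at most $\kappa^j$.
\end{theorem}

\begin{remark}
For $d=1$, we have $Tf=-(e/a)(f-\int f\,dm)$. Then $h=1+T(sh)$ says that $ch$ is constant. So the Lebesgue density is proportional to $c(x)^{-1}\exp(\int_0^x2b/c)$, which is the formula in Corollary 3.1 of \cite{Miy}.
\end{remark}

\subsection{Proofs of Theorems \ref{thr:unique} and \ref{thr:stationary}}

\subsubsection{1st step: the occupation density}

\begin{lemma}\label{lem:L2}
Assume Conditions \ref{cond:two} and \ref{cond:drift}. Let $Z$ be any solution whose initial law has a density $\varphi\in L^2(m)$ with respect to $m$. Then the measure $\E\int_0^\infty e^{-\lambda t}1(Z(t)\in\cdot\,)\,dt$ has the density
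\begin{equation}\label{eq:series}
\psi=\sum_{j=0}^\infty(T_\lambda s)^jR_\lambda\varphi.
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau_N=\inf\{t;|Z(t)|\ge N\}$. By Lemma \ref{lem:null}, the measure $\E\int_0^{\tau_N}e^{-\lambda t}1(Z(t)\in\cdot\,)\,dt$ has a density $\psi_N\in L^1(m)$. It is nonnegative and has bounded support, and $\psi_N\uparrow\psi$.

For $\rho>0$, let $J_\rho=\prod_i\rho(\rho-G_i)^{-1}$. By Appendix \ref{app:one}, $J_\rho$ has a nonnegative symmetric kernel $j_\rho$ such that $\|j_\rho(x,\cdot)\|$ is locally bounded in $x$. Hence
\begin{equation}\label{eq:positive}
|J_\rho(s\psi_N)|\le J_\rho\psi_N\in L^2(m).
\end{equation}

Let $g(x)=\prod_ig_i(x_i)$, where each $g_i$ is nonnegative, continuous and compactly supported. For $r\ge0$, the function $f=J_\rho e^{rG}g$ is a product of one-dimensional resolvents of bounded functions. Each factor has a bounded Lipschitz derivative which vanishes at $0$, so the one-dimensional Ito formula applies to it. Since $[Z_i,Z_j]=0$ for $i\ne j$, and $\sum_ic_iG_i=G+sH$, the product rule gives
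\[
\int\psi_N\,(\lambda-G-sH)f\,dm=\langle\varphi,f\rangle-\E\big[e^{-\lambda\tau_N}f(Z(\tau_N))\big].
\]
Integrating against $e^{-\lambda r}dr$, we get the same identity for $f=J_\rho R_\lambda g\ge0$. For this $f$, we have $(\lambda-G)f=J_\rho g$ and $Hf=J_\rho T_\lambda g$. By symmetry and \eqref{eq:positive},
\begin{equation}\label{eq:BAR}
\big\langle J_\rho\psi_N-T_\lambda J_\rho(s\psi_N)-J_\rho R_\lambda\varphi,\;g\big\rangle=-\E\big[e^{-\lambda\tau_N}f(Z(\tau_N))\big]\le0.
\end{equation}
As $g$ is arbitrary,
\[
0\le J_\rho\psi_N\le J_\rho R_\lambda\varphi+T_\lambda J_\rho(s\psi_N)\qquad\text{a.e.}
\]
Take norms and use \eqref{eq:contract} and \eqref{eq:positive}. This gives $\|J_\rho\psi_N\|\le\|\varphi\|/\lambda+\kappa\|J_\rho\psi_N\|$, where all terms are finite. Letting $\rho\to\infty$ and then $N\to\infty$, Fatou's lemma yields
\[
\|\psi\|\le\frac{\|\varphi\|}{\lambda(1-\kappa)}.
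\]
Thus $\psi_N\to\psi$ in $L^2(m)$. Now let $N\to\infty$ and then $\rho\to\infty$ in the equality in \eqref{eq:BAR}. We obtain $\psi=R_\lambda\varphi+T_\lambda(s\psi)$, whose only solution in $L^2(m)$ is \eqref{eq:series}.
\end{proof}

\subsubsection{2nd step: proof of Theorem \ref{thr:unique}}

(i) Existence is in Lemma \ref{lem:exist}. By Girsanov's theorem it is enough to prove uniqueness for $b=0$. Then Condition \ref{cond:drift} holds and $m$ is Lebesgue measure. Fix $f$, $\lambda$ and $U$ as in Lemma \ref{lem:exist}.

If $\nu$ has a square integrable density, Lemma \ref{lem:L2} shows that the left side of \eqref{eq:U} is the same for all solutions. So \eqref{eq:U} holds for all of them. This extends to every absolutely continuous $\nu$: partition $S$ into countably many sets on which the density is bounded, and condition on the one that contains $Z(0)$.

Now let $Z$ be any solution, and let $\zeta$ be an independent exponential time with mean $\varepsilon$. Then $Z(\zeta+\cdot)$ is a solution, and its initial law is absolutely continuous by Lemma \ref{lem:null}. Hence
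\[
\E\int_0^\infty e^{-\lambda t}f(Z(\zeta+t))\,dt=\E\,U(Z(\zeta)).
\]
Since $U$ is continuous, letting $\varepsilon\downarrow0$ proves \eqref{eq:U} for $Z$. By uniqueness of Laplace transforms, the initial law determines the law of $Z(t)$ for every $t$. The class of solutions is stable under time shifts and under conditioning on the past. So uniqueness in law and the Markov property follow by the usual argument \cite[Theorem 4.4.2]{EK}.

(ii) Again we may take $b=0$. Fix $x_0$, and put
\[
\bar A=\tfrac12\big(A_1(x_0)+A_2(x_0)\big),\qquad D=\tfrac12\big(A_1(x_0)-A_2(x_0)\big),\qquad s=2\theta-1.
\]
In a small ball around $x_0$, the covariance is $\bar A+s(x)D+r(x)$ with $\sup|r|$ as small as we wish. Set $r=0$ outside the ball. By localization (Appendix \ref{app:multi}), it is enough to treat this covariance on $\R^d$.

Let $m$ be Lebesgue measure, $G=\frac12\sum\bar A_{ij}\partial_{ij}$ and $H=\frac12\sum D_{ij}\partial_{ij}$. Since $\bar A\pm D$ are positive definite, $|z\cdot Dz|\le\kappa\,z\cdot\bar Az$ for some $\kappa<1$. So Plancherel's theorem gives \eqref{eq:contract}, and it bounds $\|\partial_{ij}R_\lambda\|$ uniformly in $\lambda$.

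Repeat the proof of Lemma \ref{lem:L2} with smooth $g$, taking for $J_\rho$ the convolution with the Gaussian density of variance $1/\rho$. The only change is that $T_\lambda J_\rho(s\psi_N)$ is supplemented by $\frac12\sum\partial_{ij}R_\lambda J_\rho(r_{ij}\psi_N)$. This replaces $\kappa$ by $\kappa+C\sup|r|$, which is less than one for a small ball. The argument of (i) then applies, with Appendix \ref{app:multi} in place of Lemmas \ref{lem:null} and \ref{lem:exist}. \qed

\subsubsection{3rd step: proof of Theorem \ref{thr:stationary}}

Let $Z$ be a stationary solution, and let $f=\rho(\rho-G_i)^{-1}g$ for bounded $g$ on $\R_+$. Ito's formula gives $\E[c_i(Z(0))(f-g)(Z_i(0))]=0$. So the finite measure $\E[c_i(Z(0));Z_i(0)\in\cdot\,]$ is invariant for $\xi_i$, and therefore $m_i$ is finite.

Conversely, let $m$ be a probability. The kernel of $G$ consists of the constants, so $\lambda R_\lambda\varphi\to1$ in $L^2(m)$ as $\lambda\downarrow0$, for every probability density $\varphi\in L^2(m)$. By \eqref{eq:contract} and \eqref{eq:series}, $\lambda\psi\to h$ in $L^2(m)$. Thus $h$ is a probability density, and
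\begin{equation}\label{eq:Abel}
\lambda\int_0^\infty e^{-\lambda t}\,\Prob(Z(t)\in\cdot\,)\,dt\to h\,m\quad\text{in total variation as }\lambda\downarrow0.
\end{equation}
By approximation in $L^1(m)$, this holds for every absolutely continuous initial law.

A time shift by $r$ changes the left side of \eqref{eq:Abel} by at most $2\lambda r$ in total variation. This shows that $hm$ is invariant. Shifting by an independent exponential time, it also shows that \eqref{eq:Abel} holds for every initial law. In particular, every stationary distribution equals $hm$. \qed

\subsection{Process limit for $k=2$}

Under Condition \ref{cond:drift}, the $i$-th queue should be $\xi_i$ read at its own clock. This leads to the equation
\begin{equation}\label{eq:clock}
Z_i(t)=\xi_i\Big(\int_0^tc_i(Z(u))\,du\Big),\qquad t\ge0,\ 1\le i\le d.
\end{equation}
It makes sense for each fixed path $\xi=(\xi_1,\dots,\xi_d)$, and we impose no adaptedness on its solutions.

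\begin{theorem}\label{thr:map}
Assume Conditions \ref{cond:two} and \ref{cond:drift}, and that $c$ and $b$ are continuous almost everywhere.

(i) For almost every path $\xi$, equation \eqref{eq:clock} has exactly one solution $\Psi(\xi)$. It has the law of the solution of \eqref{eq:SIE} started from $\xi(0)$.

(ii) For almost every path $\xi$ the following holds. If right-continuous paths $\xi^n$ converge to $\xi$ locally uniformly, and $Z^n$ solves \eqref{eq:clock} for $\xi^n$, then $Z^n\to\Psi(\xi)$ locally uniformly.

(iii) If processes $\xi^n$ converge weakly to $\xi$ in the Skorokhod space, and $Z^n$ solves \eqref{eq:clock} for $\xi^n$, then $Z^n$ converges weakly to $\Psi(\xi)$.
\end{theorem}

\begin{corollary}\label{cor:HT}
Assume Condition \ref{cond:two} and that $c$ is continuous almost everywhere.

(i) Consider $d$ single server queues with arbitrary inter-arrival and service times. Suppose that, when they run at unit speed, their diffusion scaled lengths converge jointly to independent reflecting Brownian motions with variances $\sigma_i^2>0$ and drifts $\mu_i$. Let the arrival and service clocks of queue $i$ both run at speed $c_i(x)$ when the scaled queue length vector is $x$. Then this vector converges weakly to the solution of \eqref{eq:SIE} with speeds $\sigma_i^2c_i$ and drifts $\mu_ic_i$.

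(ii) If $b$ is continuous almost everywhere, the $M/M/1$ systems started empty converge weakly to the solution of \eqref{eq:SIE} started at $0$. If $b=-c$, their stationary distributions converge weakly to $hm$.
\end{corollary}

\begin{proof}
In (i), the coupled system solves \eqref{eq:clock} with the unit speed system as its input. Apply Theorem \ref{thr:map}(iii) after rescaling the $i$-th clock by $\sigma_i^2$. Part (ii) follows from Lemmas \ref{lem:limit} and \ref{lem:tight} and Theorems \ref{thr:unique} and \ref{thr:stationary}.
\end{proof}

The hypothesis of (i) is the classical heavy traffic theorem \cite{IW}. It follows from a functional central limit theorem for the inputs, with limits independent across queues, and it does not need renewal processes.

\subsection{Proof of Theorem \ref{thr:map}}

We may assume $e\ne0$, since otherwise the clocks are deterministic. For $\tau\in\R_+^d$, write $\xi(\tau)=(\xi_i(\tau_i))_i$. The vector of clocks in \eqref{eq:clock} is $at+y(t)e$, where $y(t)=\int_0^ts(Z(u))\,du$. So \eqref{eq:clock} reduces to the scalar equation $y'(t)=s(\xi(at+y(t)e))$.

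Let $s_*$ and $s^*$ be the lower and upper semicontinuous envelopes of $s$. Call a $1$-Lipschitz function $y$ with $y(0)=0$ a \emph{relaxed solution} if
\[
s_*\big(\xi(at+y(t)e)\big)\le y'(t)\le s^*\big(\xi(at+y(t)e)\big)\qquad\text{for a.e. }t.
\]
The Arzel\`a--Ascoli theorem and Fatou's lemma give the following closure property. If $\xi^n$ converges locally uniformly to a continuous $\xi$, then any sequence of relaxed solutions for the $\xi^n$ is relatively compact, and its limits are relaxed solutions for $\xi$.

We enclose all relaxed solutions between two adapted schemes. Fix $t_0>0$, and let $L=2\max_ia_i$. For $\delta>0$, choose $\eta=\eta(\delta)\in(0,\delta)$ so small that the event
\[
\Omega_\delta=\big\{|\xi(\tau)-\xi(\tau')|<\delta\ \text{ whenever }\tau,\tau'\in[0,Lt_0]^d,\ |\tau-\tau'|_\infty\le2L\eta\big\}
\]
has probability at least $1-\delta$. Let $s^+_\delta(x)$ and $s^-_\delta(x)$ be the supremum and infimum of $s$ over the open $\delta$-ball around $x$ in $S$. Define $y^\pm_\delta(0)=0$ and
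\[
Z^\pm_\delta(t)=\xi\big(at+y^\pm_\delta(t)e\big),\qquad (y^\pm_\delta)'(t)=s^\pm_\delta\big(Z^\pm_\delta(j\eta)\big)\quad\text{for }j\eta<t<(j+1)\eta.
\]
For a fixed continuous path $\xi$, every limit point of $y^+_\delta$ as $\delta\downarrow0$ is a relaxed solution, again by Fatou's lemma. So relaxed solutions exist.

On $\Omega_\delta$, every relaxed solution $y$ satisfies
\begin{equation}\label{eq:sandwich}
y^-_\delta\le y\le y^+_\delta\qquad\text{on }[0,t_0].
\end{equation}
Indeed, suppose that $j\eta<t<(j+1)\eta$ and $|y(t)-y^+_\delta(t)|\le\eta$. Then $\xi(at+y(t)e)$ lies in the open $\delta$-ball around $Z^+_\delta(j\eta)$. Hence $(y-y^+_\delta)'\le0$ at almost every such $t$, and $y-y^+_\delta$ cannot become positive. The lower bound is proved in the same way.

Next we identify the limit laws of the schemes. Given the path of $Z^\pm_\delta$ up to time $j\eta$, the unread parts of $\xi_1,\dots,\xi_d$ are independent diffusions started from the coordinates of $Z^\pm_\delta(j\eta)$. This follows from the Markov property by induction on $j$, because the lengths read in a step are fixed at its beginning. So $Z^\pm_\delta$ is a controlled SRBM with
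\[
\gamma(t)=a+(y^\pm_\delta)'(t)e,\qquad \alpha_i(t)=\gamma_i(t)\beta_i(Z^\pm_{\delta,i}(t)).
\]
Lemma \ref{lem:limit}(ii) applies, since $c$ and $b$ are continuous almost everywhere. By Theorem \ref{thr:unique}, both pairs $(Z^\pm_\delta,y^\pm_\delta)$ converge in law to $(Z,\int_0^\cdot s(Z)\,du)$, where $Z$ is the solution of \eqref{eq:SIE}. Consequently
\begin{equation}\label{eq:gap}
\E\big[y^+_\delta(t)-y^-_\delta(t)\big]\to0.
\end{equation}

Let $\Delta(t)$ be the largest difference at time $t$ between two relaxed solutions. By the closure property it is upper semicontinuous in $\xi$, hence measurable. For $t\le t_0$, \eqref{eq:sandwich} gives $\E\Delta(t)\le\E[y^+_\delta(t)-y^-_\delta(t)]+4t_0\delta$. So $\Delta(t)=0$ almost surely by \eqref{eq:gap}. Taking rational $t$ and letting $t_0\to\infty$, we see that the relaxed solution $y$ is almost surely unique.

The same bounds give $\E|y^+_\delta(t)-y(t)|\to0$. Hence $\Psi(\xi)(t)\equiv\xi(at+y(t)e)$ has the law of $Z$. By Lemma \ref{lem:null}, it spends zero time where $s_*\ne s^*$, so it solves \eqref{eq:clock}. Every solution of \eqref{eq:clock} gives a relaxed solution, so (i) is proved.

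Part (ii) follows from the closure property and the uniqueness of the relaxed solution. For (iii), the pairs $(\xi^n,\int_0^\cdot s(Z^n)\,du)$ are tight. Apply (ii) to a Skorokhod representation of any convergent subsequence. \qed

\subsection{Non-uniqueness for $k=3$}

Let
\[
v^1=(24,1,1),\qquad v^2=(1,24,1),\qquad v^3=(1,1,24).
\]

\begin{theorem}[The case for $k=3$]\label{thr:three}
There is a Borel function $c:\R_+^3\to\{v^1,v^2,v^3\}$, equal to $v^1$ outside $[1,2)^3$ and locally constant outside a closed null set, for which the following hold with $b=-c$.

(i) The SIE \eqref{eq:SIE} has two solutions started at $0$ with different laws.

(ii) It has two different stationary distributions.

(iii) As $n\to\infty$, neither the laws of the $M/M/1$ systems started empty nor their stationary distributions converge weakly.
\end{theorem}

Thus the sequences in (iii), although tight, have no limit. Before proving the theorem, we note two consequences.

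\begin{corollary}\label{cor:rank}
Let $V$ be a linear subspace of $\R^d$ containing a strictly positive vector. Uniqueness in law holds for all $(c,b)$ satisfying Condition \ref{cond:bound} and $c(S)\subset V$ if and only if $\dim V\le2$. If $\dim V\ge3$, it already fails for a $3$-level SRBM.
\end{corollary}

\begin{proof}
Let $\dim V\le2$ and $\bar c=\sum_ic_i$. Then $c/\bar c$ takes values in a compact segment of strictly positive vectors, so it satisfies Condition \ref{cond:two}. The time change by $\int_0^t\bar c(Z)\,du$ is a bijection between the solution laws for $(c,b)$ and those for $(c/\bar c,b/\bar c)$. So Theorem \ref{thr:unique} applies.

If $\dim V\ge3$, we may pass to a subspace and assume $\dim V=3$. Take an extreme ray of the pointed polyhedral cone $V\cap\R_+^d$. Relabel the coordinates so that the two facets containing this ray lie in $\{w_1=0\}$ and $\{w_2=0\}$, and $w_3>0$ on the ray. Then $(w_1,w_2,w_3)$ are linear coordinates on $V$. For small $\varepsilon>0$, the three vectors of $V$ with coordinates $(\varepsilon v^j_1,\varepsilon v^j_2,v^j_3)$ lie in the interior of the cone, so they are strictly positive.

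Multiply the first two coordinates of the solutions in Theorem \ref{thr:three}(i) by $\sqrt\varepsilon$. Construct the other $d-3$ coordinates by reflecting stochastic integrals with respect to new Brownian motions, with the speeds prescribed by these three vectors. This gives two solutions with different laws.
\end{proof}

\begin{remark}
Reflection is not the cause of the non-uniqueness. Extend $c$ by $v^1$ to $\R^3$, and suppose that $dX_i=\sqrt{c_i(X)}\,dW_i$ had a unique solution from every point. Apply Girsanov's theorem, and stop alternately on hitting $[1,2]^3$ and on leaving $(\frac12,3)^3$. This would give uniqueness for \eqref{eq:SIE}, contrary to (i). So Theorem \ref{thr:unique}(ii) also fails for three constant matrices.
\end{remark}

\subsection{Proof of Theorem \ref{thr:three}}

In this proof, the drift is always the negative of the speed.

\subsubsection{1st step: a layering rule with two fixed points}

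Let $\Sigma$ be the triangle with vertices $v^1,v^2,v^3$. For $w\in\Sigma$, define
\begin{align*}
F_2(w)&=\Lambda_2\big(\tfrac13,(w_3,w_2,w_1);\ \tfrac23,v^2\big),\\
F_3(w)&=\Lambda_3\big(\tfrac13,(w_2,w_1,w_3);\ \tfrac23,v^3\big),\\
F(w)&=\Lambda_1\big(\tfrac12,F_2(w);\ \tfrac12,F_3(w)\big).
\end{align*}
These are continuous maps of $\Sigma$ into itself, because $\Sigma$ is convex and invariant under permutations of the coordinates. If $w\propto(2,p,q)$, then \eqref{eq:mean} gives
\[
F_2(w)\propto(12q+p,\ 36p,\ 24+p),\qquad F_3(w)\propto(12p+q,\ 24+q,\ 36q).
\]
Hence $F(w)\propto(2,p',q')$, where
\begin{equation}\label{eq:pq}
p'=\frac{36p}{12q+p}+\frac{24+q}{12p+q},\qquad q'=\frac{24+p}{12q+p}+\frac{36q}{12p+q}.
\end{equation}
If $p\ge12$ and $1\le q\le2$, then
\[
p'\ge\frac{36p}{24+p}\ge12,\qquad 1\le q'\le\frac{24+p}{12+p}+\frac6p\le\frac32+\frac12=2.
\]
So $F$ maps the set $\{w\in\Sigma;\ w_2\ge6w_1,\ w_1/2\le w_3\le w_1\}$ into itself. This set is compact and convex, and it contains $v^2$. By Brouwer's theorem, it contains a fixed point $w^+$ of $F$. Let $w^-=(w^+_1,w^+_3,w^+_2)$. Since \eqref{eq:pq} is symmetric in $p$ and $q$, $w^-$ is also a fixed point. It differs from $w^+$ because $w^+_2>w^+_3$.

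We now consider ordered pairs of vectors, and apply a permutation of the coordinates to both members at once. Call the permutations of $(w^+,w^-)$ pairs of type I. Call the permutations of $(F_j(w^+),F_j(w^-))$, $j=2,3$, pairs of type II. The definitions give two rules.

\begin{itemize}
\item[(a)] A pair of type I is a mean $\Lambda_i$ of two pairs of type II, with fractions $\frac12$ and $\frac12$.
\item[(b)] A pair of type II is a mean $\Lambda_i$ of a pair of type I and a pair $(v^j,v^j)$, with fractions $\frac13$ and $\frac23$.
\end{itemize}

In each rule, the direction $i$ and the fractions are the same for both members of the pair. This is why one set of levels can support two different processes.

\subsubsection{2nd step: two classes of speed functions}

Let $B=[1,2)^3$. Let $c_0^\pm$ be equal to $w^\pm$ on $B$ and to $v^1$ elsewhere. These speeds have two levels. By Theorems \ref{thr:unique} and \ref{thr:stationary}, each has a unique solution law $P^\pm$ from $0$ and a unique stationary distribution $\nu^\pm$.

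We claim that $\nu^+\ne\nu^-$. Suppose that both equal $\nu$. Subtracting the two stationary equations gives
\[
\int_B\sum_i(w^+_i-w^-_i)\big(\tfrac12\partial_i^2-\partial_i\big)f\,d\nu=0
\]
for all smooth $f$ with compact support in the interior of $S$. Take $f$ equal to a complex exponential near the closure of $B$. Then the Fourier transform of $\nu|_B$ vanishes wherever a certain nonzero polynomial does not, so $\nu(B)=0$. Write $c_0^+=a+se$ with $s=-1$ outside $B$. Then $sh=-h$, and \eqref{eq:h} gives $h=1-Th$. The only solution of this equation is $h=1$, which contradicts $\nu(B)=0$. The claim is proved, and \eqref{eq:Abel} shows that $P^+\ne P^-$ as well.

Choose open neighborhoods $\mathcal{O}^\pm$ of $P^\pm$ with disjoint closures, in the space of laws on the Skorokhod space. Likewise choose open neighborhoods $\mathcal{N}^\pm$ of $\nu^\pm$ with disjoint closures. Say that a speed function $c:S\to\Sigma$ \emph{has sign} $\pm$ if all its solution laws from $0$ lie in $\mathcal{O}^\pm$ and all its stationary distributions lie in $\mathcal{N}^\pm$.

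Suppose that $c$ is continuous almost everywhere and has sign $\pm$. Then the following hold.

\begin{itemize}
\item[(S1)] If $c^\varepsilon$ is obtained from $c$ as in Lemma \ref{lem:layer}, with values in $\Sigma$, then it has the same sign for small $\varepsilon$.
\item[(S2)] If $c^\varepsilon:S\to\Sigma$ differs from $c$ only within distance $\varepsilon$ of a fixed finite set, then it has the same sign for small $\varepsilon$.
\item[(S3)] For large $n$, the $n$-th $M/M/1$ system for $c$ has its law from $0$ in $\mathcal{O}^\pm$ and its stationary distribution in $\mathcal{N}^\pm$.
\end{itemize}

Indeed, suppose that one of these fails along a sequence. By Lemmas \ref{lem:limit}(i) and \ref{lem:tight}, the offending processes have a weak limit point, which starts at $0$ or is stationary. It is a solution for $c$, by Lemma \ref{lem:layer} in case (S1) and by Lemma \ref{lem:limit}(ii) in the other cases. But its law lies outside the open set $\mathcal{O}^\pm$, or its marginal lies outside the open set $\mathcal{N}^\pm$. This contradicts the sign of $c$.

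\subsubsection{3rd step: construction of the levels}

A \emph{configuration} is a partition of $B$ into finitely many boxes. Each box is either \emph{decided} and labelled by some $(v^j,v^j)$, or \emph{undecided} and labelled by a pair of type I or II. Let $E$ be the union of the undecided boxes. The first and second members of the labels define speed functions $c^+$ and $c^-$, which we set equal to $v^1$ outside $B$. They agree outside $E$. Call the configuration \emph{good} if $c^+$ has sign $+$ and $c^-$ has sign $-$.

The single box $B$ with label $(w^+,w^-)$ is good. Starting from it, we perform the following operations in rounds $\ell=1,2,\dots$. At the start of each round, all undecided labels are of type I.

\emph{Refinement.} Cut every undecided box into thin periodic layers, labelled according to rule (a). Then cut every resulting undecided box according to rule (b). By (S1), the configuration remains good if the two periods are chosen small enough, one after the other. As the second period tends to $0$, the undecided volume tends to one third of its previous value. So we can also require it to be at most one half of that value.

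\emph{Choice of a queueing system.} Let $*$ be $+$ for even $\ell$ and $-$ for odd $\ell$. Every $w=\sum_j\pi_jv^j\in\Sigma$, written as a convex combination, equals $\Lambda_1(\theta_1,v^1;\theta_2,v^2;\theta_3,v^3)$ with $\theta_j\propto\pi_jv^j_1$. So (S1) gives an auxiliary step function $\hat c_\ell$ of sign $*$, which takes values in $\{v^1,v^2,v^3\}$ and equals $c^*$ outside $E$. By (S3), choose $n_\ell\ge\ell$ such that the $n_\ell$-th system for $\hat c_\ell$ has its law from $0$ in $\mathcal{O}^*$ and its stationary distribution in $\mathcal{N}^*$.

\emph{Fixing its rates.} The lattice $n_\ell^{-1}\mathbb{Z}_+^3$ has finitely many points in $E$. For each such point $x$, declare the set $E\cap(x+[-\varepsilon,\varepsilon)^3)$ decided, with the value $\hat c_\ell(x)$. After subdividing boxes, this is again a configuration. By (S2), it is good for small $\varepsilon$.

A decided value is never changed. Define $c(x)$ to be the value at which $x$ is decided, and put $c(x)=v^1$ if $x\notin B$ or if $x$ is never decided. The undecided volume after round $\ell$ is at most $2^{-\ell}$. So the open set on which $c$ is locally constant has full measure.

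By construction, $c=\hat c_\ell$ on the whole lattice $n_\ell^{-1}\mathbb{Z}_+^3$. Hence these two speeds define the same $n_\ell$-th system. For the speed $c$, the laws from $0$ along the sequence $n_\ell$ therefore alternate between $\mathcal{O}^+$ and $\mathcal{O}^-$, and the stationary distributions alternate between $\mathcal{N}^+$ and $\mathcal{N}^-$. This proves (iii).

Finally, take limit points along even $\ell$ and along odd $\ell$, both for the systems started empty and for the stationary systems. By Lemmas \ref{lem:limit} and \ref{lem:tight}, they exist and solve \eqref{eq:SIE} for $c$. Since the neighborhoods have disjoint closures, this proves (i) and (ii). \qed

\section{Proofs of preliminary lemmas}\label{sec:prelim}

\subsection{Proof of Lemma \ref{lem:null}}

The occupation time formula gives $\int_0^t1(Z_i=0)\,d[Z_i]=0$. Since $d[Z_i]\ge K^{-1}du$, the process spends zero time on the boundary of $S$. For a rational time $r$ and an integer $M$, consider the interval from $r$ until $Z$ is first outside $(1/M,M)^d$. The regulator is constant on this interval, so Krylov's estimate (Appendix \ref{app:multi}) shows that zero time is spent in $N$ during it. These countably many intervals cover all the times at which $Z$ is in the interior of $S$. \qed

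\subsection{Proof of Lemma \ref{lem:exist}}

For $x\in\R^d$, put $\tilde x=(|x_1|,\dots,|x_d|)$, and let $\operatorname{sgn}0=-1$. By Appendix \ref{app:multi}, the equation
\[
dX_i=\sqrt{c_i(\tilde X)}\,dW'_i+\operatorname{sgn}(X_i)\,b_i(\tilde X)\,dt
\]
has a solution for every initial law. By Tanaka's formula, $Z=\tilde X$ solves \eqref{eq:SIE}, with $W_i=\int\operatorname{sgn}(X_i)\,dW_i'$ and with the local time of $X_i$ at $0$ as $Y_i$. For $d=1$, this is the device explained in \cite[Remark 4.1]{Miy}. When $b=0$, apply fact (A3) of Appendix \ref{app:multi} to the function $x\mapsto f(\tilde x)$, and restrict the resulting $U$ to $S$. \qed

\subsection{Proof of Lemma \ref{lem:limit}}

In both cases, $Z_i^n=Z_i^n(0)+M_i^n+\int_0^\cdot\alpha_i^n\,du+Y_i^n$ with orthogonal martingales $M_i^n$ and regulators $Y_i^n$. For a controlled SRBM, $\langle M_i^n\rangle=\int_0^\cdot\gamma_i^n\,du$. For the $M/M/1$ system, the jumps have size $1/n$, and \eqref{eq:rates} gives
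\[
Y_i^n=\int_0^\cdot\big(\tfrac n2\gamma^n_i-\alpha^n_i\big)1(Z_i^n=0)\,du,\qquad \langle M_i^n\rangle=\int_0^\cdot\big(\gamma_i^n-\tfrac1n\alpha_i^n\big)du-\tfrac1nY_i^n.
\]
In each case the bracket is Lipschitz, uniformly in $n$. So the martingales are tight, have continuous limits, and have bounded fourth moments at each time. By continuity of the one-dimensional reflection map, $(Z^n,Y^n)$ is tight and its limits solve the Skorokhod problem. In particular, $Y^n/n\to0$.

The limits of the integrated coefficients are Lipschitz, and their derivatives $(\gamma,\alpha)$ obey the same bounds. In the filtration generated by all the limit processes, $M$ is a martingale with $\langle M_i,M_j\rangle=1(i=j)\int_0^\cdot\gamma_i\,du$. Putting $W_i=\int\gamma_i^{-1/2}dM_i$ proves (i).

For (ii), use a Skorokhod representation. By Lemma \ref{lem:null}, almost surely $(\gamma^n,\alpha^n)(u)\to(c,b)(Z(u))$ for almost every $u$. Bounded convergence completes the proof. \qed

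\subsection{Proof of Lemma \ref{lem:layer}}

By Lemma \ref{lem:limit}(i), a limit $Z$ is a controlled SRBM with $\alpha=-\gamma$. We must show that $\gamma=c(Z)$. Outside the closures of the boxes this follows as in Lemma \ref{lem:limit}(ii), and the faces of the boxes are negligible by Lemma \ref{lem:null}.

Consider one box, with function $g$, direction $i$ and $w=\Lambda_i(g)$. Fix a coordinate $j$. By \eqref{eq:mean}, $(g_j-w_j)/g_i$ has mean zero over a period. So there is a periodic function $\chi$ with Lipschitz derivative such that $\frac12g_i\chi''=g_j-w_j$.

Let $f$ be smooth with compact support in the interior of the box, and let $Z^\varepsilon$ be the solution for $c^\varepsilon$. Apply Ito's formula to $\varepsilon^2f(Z^\varepsilon)\chi(Z_i^\varepsilon/\varepsilon)$. All terms except the one containing $\chi''$ are $O(\varepsilon)$ in $L^2(\Prob)$. Hence
\[
\int_0^tf(Z^\varepsilon(u))\big(c^\varepsilon_j(Z^\varepsilon(u))-w_j\big)du\to0.
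\]
In the limit, $\int_0^tf(Z(u))(\gamma_j(u)-w_j)\,du=0$ for all $t$ and all such $f$. This gives $\gamma=w$ while $Z$ is inside the box. \qed

\subsection{Proof of Lemma \ref{lem:tight}}

For both the diffusion and the chain, the generator applied to $x_i^2$ is at most $2K-2x_i/K$. The chain is irreducible, so summing over $i$ and using Foster's criterion shows that it is positive recurrent. In both cases,
\[
\frac2K\,\E\Big[\int_0^tZ_i(u)\,du\ \Big|\ Z(0)\Big]\le Z_i(0)^2+2Kt.
\]
For a stationary $Z$ and constants $M,N$, it follows that
\[
\E[Z_i(0)\wedge M]\le K^2+\frac{KN^2}{2t}+M\,\Prob(Z_i(0)>N).
\]
Let $t$, $N$ and $M$ tend to infinity in this order. \qed

\section{Concluding remarks}\label{sec:conclude}

\subsection{Networks with routing}

Routing between the queues produces oblique reflection and non-diagonal covariances, as in \cite{Miy-net}. For two levels, Theorem \ref{thr:unique}(ii) gives uniqueness for such a process up to its first visit to the boundary. We have not proved uniqueness beyond that time. The two generators need not commute under oblique boundary conditions, so our proof of \eqref{eq:contract} does not apply. Whether two arbitrary Borel levels always determine such a process is open.

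\subsection{Weaker conditions}

The number $24$ in Theorem \ref{thr:three} was chosen for easy computation, and it is not claimed to be minimal. It would be interesting to know the smallest ratio of speeds for which three levels can produce non-uniqueness. For two levels, Theorem \ref{thr:unique} needs neither Condition \ref{cond:drift} nor continuity almost everywhere. We do not know whether a path by path construction as in Theorem \ref{thr:map}(i) is possible without them.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Nondegenerate equations with measurable coefficients}\label{app:multi}

The following facts concern Ito processes on $\R^d$ with bounded drift and with bounded, uniformly positive definite covariance.

\begin{itemize}
\item[(A1)] Krylov's estimate. If $\tau$ is the exit time from a bounded domain, then $\E\int_0^\tau|f(X(t))|\,dt\le C\|f\|_{L^d}$, where $C$ depends only on the domain and the bounds \cite[Section 2.2]{Kry}.
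\item[(A2)] An equation with Borel coefficients has a weak solution for every initial law. Weak limits of solutions for mollified coefficients are such solutions \cite[Section 2.6]{Kry}.
\item[(A3)] Let the drift be zero, $\lambda>0$, and let $f$ be bounded and continuous. There is a bounded continuous $U$ such that, for every initial law $\nu$, some solution satisfies \eqref{eq:U}. Indeed, the resolvents of $f$ for mollified coefficients are equicontinuous by the Krylov--Safonov estimate \cite{KS}. Let $U$ be their locally uniform limit along a subsequence. For given $\nu$, take a further subsequence along which the solutions converge, and use (A2).
\item[(A4)] Localization. Suppose that every point has a neighborhood in which the coefficients agree with those of a well-posed martingale problem. Then the martingale problem is well posed \cite[Theorem 6.6.1]{SV}.
\end{itemize}

\subsection{Reflecting diffusions on the half line}\label{app:one}

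We use the following classical facts \cite[Chapter 4]{IM}. Let $\beta_i$ be bounded and Borel. The reflecting diffusion with generator $G_i$ is conservative, irreducible and symmetric with respect to $m_i$. It has an invariant probability if and only if $m_i$ is finite.

For bounded Borel $g$, the function $f=\rho(\rho-G_i)^{-1}g$ is bounded and satisfies $f'(0)=0$ and $\frac12f''+\beta_if'=\rho(f-g)$ almost everywhere. Its derivative is bounded and Lipschitz.

The operator $\rho(\rho-G_i)^{-1}$ has a continuous symmetric kernel $j(x,y)$ with respect to $m_i$, with $0\le j(x,y)\le j(x,x)$ and $\int j(x,y)\,m_i(dy)=1$. Hence $\int j(x,y)^2m_i(dy)\le j(x,x)$, which is locally bounded. The kernel $j_\rho$ in Lemma \ref{lem:L2} is the product of these kernels.

\end{document}
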